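# Identification of Partially Observed Linear Causal Time Series: Exact Conditions for the Generic Non-Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can the whole causal structure of a linear time series be recovered from some of its components, including the edges and lags among hidden processes? We answer this question for stable structural vector autoregressions with independent non-Gaussian noise, acyclic instantaneous effects and generic coefficients. Two rank conditions are necessary and sufficient for such a model to be the unique sparsest explanation of the observed series, up to relabeling, rescaling and time-shifting its hidden processes. Competing models may have any order and any number of processes. Without lags, the rank conditions reduce to the bottleneck and non-redundancy conditions of Adams, Hansen and Zhang. With lags, those graphical conditions remain necessary but need not be sufficient. Memory, however, can remove bottlenecks altogether. In particular, a single component of almost every stable non-Gaussian VAR($q$) determines all of its coefficients, up to relabeling and rescaling, among such models with no more components.

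## 1 Introduction

Causal discovery is often attempted when only part of a system has been measured. For linear non-Gaussian acyclic models, Adams, Hansen and Zhang [1] determined when the entire graph, latent part included, is the unique sparsest explanation of the data. The children of each variable must form its only minimal bottleneck on the way to the observations, and no latent variable may be redundant.

Many systems of interest are observed over time. Their hidden parts have memory, act with delays and receive feedback. Much less is known in this setting. The closest result, by Geiger et al. [2], identifies part of the transition matrix of a first-order model with no more hidden than observed processes.

One might hope to unroll the graph in time and apply [1]. This fails because stationarity makes every copy of an edge carry the same weight. Ranks can then be smaller than bottleneck sizes for *all* choices of coefficients (Example 1). A competing model may also filter a hidden process, which has no static counterpart.

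We prove the following for stable models with independent non-Gaussian noise, acyclic instantaneous effects and generic coefficients.

- For every pattern of edges and lags, two rank conditions characterize when the model is the unique sparsest one (Theorem 2). They can be checked from the graph in randomized polynomial time (Proposition 1).
- The conditions of [1], read in the unrolled graph, are always necessary. For ordinary vector autoregressions in which every hidden process depends on its own past, non-redundancy alone is necessary and sufficient (Theorem 3 and Corollary 1).
- For these vector autoregressions even non-redundancy can be dropped, provided that competitors have no instantaneous effects, no longer lags and no more processes (Theorem 4).

In the static setting, one observed variable identifies no latent structure at all. Over time, one observed series can identify an arbitrarily large hidden network.

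## 2 Problem setup

### 2.1 Models and responses

Let $\mathcal V=\mathcal X\cup\mathcal L$ index $p$ processes. The first $n\ge1$ are observed, and the other $m=p-n$ are hidden. They form the stationary solution of

$$\mathbf V_t=\sum_{k=0}^{q}\mathbf F^{(k)}\mathbf V_{t-k}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}$$

With $z$ the lag operator, put $\mathbf F(z)=\sum_k\mathbf F^{(k)}z^k$ and $\mathbf B=\mathbf I-\mathbf F$. As in [1], superscripts select columns and subscripts select rows. The observed series is $\mathbf X=\mathbf M(z)\varepsilon$, where the mixing matrix $\mathbf M$ is defined by

$$\mathbf M\mathbf B=(\mathbf I_n\ \ \mathbf 0). \tag{2}$$

By a **model** we mean a system (1) with the following properties.

- $\mathbf F^{(0)}$ has zero diagonal, and $\det\mathbf B(z)\neq0$ for $|z|\le1$.
- The $\varepsilon_{v,t}$ are mutually independent and non-Gaussian, with finite variances and laws that do not depend on $t$. Constants count as Gaussian.
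- No column of $\mathbf M$ is zero, so every hidden process affects the data.

A **node** is a pair $(v,t)\in\mathcal V\times\mathbb Z$, and its **response** is $z^t\mathbf M^v$. The **unrolled graph** has an edge $(v,t)\to(c,t+k)$ whenever entry $(c,v)$ of $\mathbf F^{(k)}$ is nonzero. We write $\mathrm{Ch}(v)$ for the children of $(v,0)$, and $N(v)=\mathrm{Ch}(v)\cup\{(v,0)\}$.

We identify the node $(v,t)$ with the vector $z^te_v$. A vector $u$ of Laurent polynomials is then a finite linear combination of nodes, and $\|u\|_0$ is the number of nodes in its support. The support of $\mathbf B^v$ is $N(v)$. The number of edges, with each lag counted separately, is

$$\|\mathbf F\|_0=\sum_v\left(\|\mathbf B^v\|_0-1\right).$$

A model is **generic** if its instantaneous edges form no cycle and its nonzero coefficients are algebraically independent over $\mathbb Q$. For a given graph, the second requirement excludes a set of Lebesgue measure zero. In a generic model, the coefficient of $z^t$ in $\mathbf M^v_x$ is a finite sum over the paths from $(v,0)$ to $(x,t)$. As a polynomial in the edge weights it has positive coefficients, so it is nonzero exactly when such a path exists.

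### 2.2 Identifiability

A *monomial* is an expression $cz^s$ with $c\ne0$ and $s\in\mathbb Z$. A *monomial matrix* has one monomial in each row and column, and zeros elsewhere. Relabeling, rescaling and time-shifting the hidden processes replaces $\mathbf B$ by $\mathbf D^{-1}\mathbf B\mathbf D$ and $\mathbf M$ by $\mathbf M\mathbf D$, where $\mathbf D$ is a monomial matrix equal to the identity on $\mathcal X$. A model obtained in this way is a **trivial variant** of $\mathbf F$.

**Definition 1.** $\mathbf F$ is *identified up to trivialities* if every model $\hat{\mathbf F}$ that gives $\mathbf X$ the same law and has $\|\hat{\mathbf F}\|_0\le\|\mathbf F\|_0$ is a trivial variant of $\mathbf F$.

The competitor $\hat{\mathbf F}$ need not be generic. It may have any order, any number of hidden processes, and instantaneous cycles.

## 3 Conditions for identifiability

### 3.1 The mixing matrix

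Call two vectors *shift-proportional* if one is a monomial times the other.

**Theorem 1.** *If two models give $\mathbf X$ the same law, then each column of either mixing matrix is shift-proportional to a column of the other.*

This follows quickly from the identifiability of overcomplete independent component analysis (ICA). The difficulty lies in passing from $\mathbf M$ to $\mathbf F$.

### 3.2 Necessary and sufficient conditions

Consider the following conditions on a process $v$, with linear combinations taken over $\mathbb R$.

**(R1)** The responses of the nodes in $\mathrm{Ch}(v)$ are linearly independent.

**(R2)** No node outside $N(v)$ has its response in the span of the responses of $N(v)$.

**Theorem 2.** *A generic model is identified up to trivialities if and only if (R1) and (R2) hold at every $v\in\mathcal V$.*

The conditions concern one process and at most one extra node at a time. They nevertheless exclude competitors that change many edges at once and filter the hidden processes arbitrarily.

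**Proposition 1.** *For generic models, (R1) and (R2) depend only on the graph. A randomized algorithm decides them with bounded error in time polynomial in $p$ and $q$.*

### 3.3 Graphical conditions

A **bottleneck** for a set $J$ of nodes is a set that meets every directed path from $J$ to an observed node, including paths of length zero. In the unrolled graph, the definitions of [1] read as follows.

- **Bottleneck condition:** for every $v$, the only bottleneck of minimum size for $\mathrm{Ch}(v)$ is $\mathrm{Ch}(v)$ itself.
- **Strong non-redundancy:** for every $v$, no hidden node other than $(v,0)$ has all of its children in $N(v)$.
- **Bottleneck faithfulness:** for every finite $J$, the dimension of the span of its responses is the minimum size of a bottleneck for $J$.

We call a model with largest lag $q\ge1$ **persistent** if:

- instantaneous edges join only observed processes;
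- each hidden process has an edge to itself;
- whenever a hidden process has an edge to a process $c$, it has one to $c$ at lag $q$.

**Theorem 3.** *Let $\mathbf F$ be generic.*

1. *If $\mathbf F$ is identified up to trivialities, then the bottleneck condition and strong non-redundancy hold.*
2. *If $\mathbf F$ is bottleneck faithful, then the converse holds.*
3. *If $\mathbf F$ is persistent, then it is identified up to trivialities if and only if strong non-redundancy holds.*

For $q=0$, generic models are bottleneck faithful [1]. Parts 1 and 2 therefore contain the characterization of [1] for generic coefficients. With lags, the hypothesis of part 2 cannot be omitted.

**Example 1.** Let $x$ be observed, and let $v,l_1,l_2$ be hidden. The edges $l_1\to x$ and $v\to l_2$ have lags $0,1$. The edges $l_2\to x$ and $v\to l_1$ have lags $0,2,4$. Strong non-redundancy is immediate, as is the bottleneck condition at $x,l_1,l_2$.

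Arrange the nodes $(x,2i+j)$, for $0\le i\le2$ and $0\le j\le1$, in a $3\times2$ grid. The five nodes of $\mathrm{Ch}(v)$ point to its three rows and two columns. A bottleneck that omits $\alpha$ row nodes and $\beta$ column nodes must contain $2\alpha+3\beta-\alpha\beta$ grid nodes. This exceeds $\alpha+\beta$ unless $\alpha=\beta=0$, so the bottleneck condition also holds at $v$.

Write $a=\mathbf M^{l_1}$ and $b=\mathbf M^{l_2}$. The responses of $\mathrm{Ch}(v)$ are $a,z^2a,z^4a,b,zb$. The product $ab$ is a combination of the first three and also of the last two. Hence (R1) fails for all coefficients, and no generic model on this graph is identified.

### 3.4 Ordinary vector autoregressions

Let $q\ge1$, and let $H$ be a directed graph on $\mathcal V$ with a loop at every hidden process. Cycles are allowed. A **VAR($q$) on $H$** is a model without instantaneous edges whose edges are those of $H$, each present at all lags $1,\dots,q$. Such models are persistent. Children in $H$, denoted $\mathrm{Ch}_H$, include those given by loops.

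**Corollary 1.** *A generic VAR($q$) on $H$ is identified up to trivialities if and only if there are no $l\in\mathcal L$ and $v\ne l$ with $\mathrm{Ch}_H(l)\subseteq\mathrm{Ch}_H(v)$.*

Such an inclusion requires a two-cycle or a triangle $v\to l\to c$, $v\to c$. A network with neither is therefore generically identified from any one process that all the others can reach.

If the lag order is known and instantaneous effects are ruled out, the remaining condition disappears too.

**Theorem 4.** *Let $\mathbf F$ be a generic VAR($q$) on $H$. Let $\hat{\mathbf F}$ be a model with the same law of $\mathbf X$, no instantaneous edges, lags at most $q$ and at most $p$ processes. After relabeling its hidden processes, one of the following holds.*

1. *$\hat{\mathbf F}$ is $\mathbf F$ with the hidden processes rescaled.*
2. *$\hat{\mathbf F}$ has every edge of $\mathbf F$, and at least one more.*

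*The second case cannot occur if every hidden process has an observed child.*

Taking $H$ complete and $n=1$ gives the last claim of the abstract.

## 4 Relation to existing work

Our notion of identifiability and the graphical conditions come from [1]. The edge exchange in our necessity proof is a dynamic form of the rewiring used there. Dai et al. [3] characterize distributional equivalence for static non-Gaussian models with latent variables and cycles. Neither paper ties weights across time.

Hyvärinen et al. [4] treat fully observed non-Gaussian structural autoregressions. Geiger et al. [2] identify the observed block of a VAR(1) when $m\le n$. They also identify some effects of hidden processes when those processes receive no feedback. The idea behind Theorem 1, filtering the series until overcomplete ICA applies, is theirs. Salehkaleybar et al. [5] recover hidden subnetworks under acyclicity and tree-like restrictions. Gouriéroux and Jasiak [6] identify mixtures of autoregressive sources that do not interact.

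The gap between generic ranks and path counts in time-invariant networks is known in control theory [7]. Lemmas 1, 3 and 4 below are versions of standard facts about structured systems and polynomial bases [8, 9, 10], proved here for completeness. The main new step is Lemma 2.

## 5 Discussion

These results concern population identifiability. Sample complexity and the heterogeneous Gaussian case of [1] are not treated. We also do not obtain a purely graphical criterion for every lag pattern. Outside the faithful and persistent cases, the exact criterion is the rank test of Proposition 1.

## 6 Proofs and more details

Let $\Lambda=\mathbb C[z,z^{-1}]$, and let $K$ be the kernel of $\mathbf M$ over $\mathbb C(z)$. By (2), the columns of $\mathbf B^{\mathcal L}$ form a basis of $K$. Responses have real coefficients, so (R1) and (R2) mean the same over $\mathbb R$ and over $\mathbb C$. Hats refer to a competing model.

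### 6.1 Proof of Theorem 1

We use the following result [11, Theorem 10.3.1]; see also [12]. Let $\xi,\hat\xi$ be finite vectors with independent nonconstant entries, and suppose $\mathbf A\xi$ and $\hat{\mathbf A}\hat\xi$ have the same law. Suppose neither matrix has a zero column or two proportional columns. Then every column of $\mathbf A$ with a non-Gaussian source is proportional to a column of $\hat{\mathbf A}$.

When all sources are non-Gaussian, the conclusion holds for every nonzero column without the restriction on the matrices. Indeed, we may delete zero columns and merge proportional ones, and the merged sources remain non-Gaussian by Cramér's theorem.

Let $d=\det\mathbf B\cdot\det\hat{\mathbf B}$. Then $d\mathbf M$ and $d\hat{\mathbf M}$ are polynomial, say of degree at most $r$. In both models, the values of $d(z)\mathbf X$ at times $0,\dots,2r$ form a finite mixture. The column of $\varepsilon_{v,t}$ lists the coefficients of $z^td\mathbf M^v$ that fall in this window.

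Given $v$, choose $t$ so that the first nonzero coefficient is at time $r$. This column is not truncated. A proportional column in the other model also has a nonzero coefficient at time $r$, so it is not truncated either. Cancelling $d$ proves the claim in one direction, and the other follows by symmetry. □

### 6.2 Proofs of Theorem 2 and its associated lemmas

**Lemma 1.** *In a generic model, every nonzero minor of $\mathbf B$ has only simple roots in $\mathbb C\setminus\{0\}$.*

*Proof.* Multiply the columns by new independent transcendentals. All nonzero coefficients, including the diagonal ones, may then be treated as indeterminates $\theta$. The minor $P(\theta,z)$ has degree at most one in each of them. A repeated irreducible factor of $P$ must therefore lie in $\mathbb Q[z]$.

If this factor had a root $z_0\ne0$, then $P(\theta,z_0)$ would vanish for all $\theta$. But at $z_0$ the nonzero entries of the submatrix can be assigned arbitrary values. Its pattern would thus have no perfect matching, forcing $P=0$. So only the factor $z$ can repeat, and Gauss's lemma gives the claim. □

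The next lemma shows that filtering a hidden process can never be done without adding edges, unless the filter is a monomial.

**Lemma 2.** *Let $\mathbf F$ be generic, and suppose (R1) holds at $v$. Let $u\in\Lambda^p$ have the form*

$$u=g_v\mathbf B^v+\sum_{l\in\mathcal L\setminus\{v\}}g_l\mathbf B^l, \tag{3}$$

*with coefficients in $\mathbb C(z)$. Assume $g_v\ne0$, and $g_v=1$ if $v$ is observed. Then:*

1. *$\|u\|_0\ge|N(v)|$.*
2. *If equality holds, then $g_v=cz^s$, and the responses of the support of $u$ span $z^s$ times the span of the responses of $N(v)$.*
3. *If equality holds and (R2) holds at $v$, then $u=cz^s\mathbf B^v$.*

*Proof.* Assume $\|u\|_0\le|N(v)|$. Let $U$ and $U'$ be the complex spans of the nodes in $N(v)$ and in the support of $u$, respectively. Put $\mathbf C=\mathbf B^{\mathcal L\setminus\{v\}}$, and let $K_0\subseteq K$ be its column span over $\mathbb C(z)$.

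Let $\Bbbk\subset\mathbb C$ be the algebraic closure of the field generated by the coefficients of $\mathbf C$. The edge weights out of $v$ are algebraically independent over $\Bbbk$. Choose a matrix $\mathbf R$ over $\Bbbk[z]$ with kernel $K_0$.

If $v$ is hidden, (R1) gives $K\cap U=\mathbb C\mathbf B^v$. If $v$ is observed, then $K\cap U=0$. To see this, note that by acyclicity the constant term of $(\mathbf M\xi)_v$ is the coefficient of $(v,0)$ in $\xi\in U$, and then apply (R1). In both cases $\mathbf R$ is injective on $U$. Our aim is to prove

$$\mathbf RU'=z^s\,\mathbf RU\quad\text{for some } s\in\mathbb Z. \tag{4}$$

**Observed $v$:** We have $\mathbf R\mathbf B^v=\mathbf Ru\in\mathbf RU'$. The subspace $\{x\in U:\mathbf Rx\in\mathbf RU'\}$ is defined by linear equations over $\Bbbk$. It contains $\mathbf B^v$, whose coordinates are linearly independent over $\Bbbk$, so it is all of $U$. Comparing dimensions gives (4) with $s=0$.

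**Hidden $v$:** The vectors $\mathbf R\mathbf B^v$ and $\mathbf Re_v$ are independent over $\mathbb C(z)$, because $\mathbf M^v\ne0$. So $\mathbf RU$ has rank at least two over $\mathbb C(z)$. We proceed in three steps.

*Step 1: the competing column can be chosen polynomially.* Choose a complex basis $r_1,\dots,r_d$ of $\mathbf RU'$ among the images of nodes. For $x\in U$, require $\sum_i\varphi_ir_i$ and $\mathbf Rx$ to be dependent over $\mathbb C(z)$. This is a linear system in $\varphi\in\mathbb C^d$, whose coefficients are linear forms in $x$ over $\Bbbk$.

Let $\beta$ be $\mathbf B^v$ multiplied by a new transcendental. The coordinates of $\beta$ are algebraically independent over $\Bbbk$. The system has a nonzero solution at $x=\beta$, since $\mathbf Ru=g_v\mathbf R\mathbf B^v\neq0$. By Cramer's rule there are thus homogeneous polynomials $\varphi_i\in\Bbbk[x]$, of equal degree and without a common factor, such that

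$$\sum_i\varphi_i(x)\,r_i=g(x,z)\,\mathbf Rx,\qquad g\ne0. \tag{5}$$

Two coordinates of $\mathbf Rx$ are independent linear forms in $x$ over $\Bbbk(z)$, and hence coprime. Therefore $g\in\Bbbk(z)[x]$, and the common degree of the $\varphi_i$ is positive.

Suppose the derivative of $\varphi$ at $\beta$ vanishes in a direction $\xi\in U$. Differentiating (5) gives

$$(\partial_\xi g)(\beta,z)\,\mathbf R\beta+g(\beta,z)\,\mathbf R\xi=0.$$

Hence $\xi\in K\cap U$, so $\xi$ is a multiple of $\beta$. Euler's identity and $\varphi(\beta)\ne0$ then give $\xi=0$. It follows that

$$d\ge|N(v)|\ge\|u\|_0\ge d.$$

All three numbers agree, and the Jacobian determinant $J(x)$ of $\varphi$ is not identically zero.

*Step 2: the filter $g$ does not depend on $x$.* Write $g=\gamma(z)h(x,z)$, where $\gamma\in\Bbbk(z)$ and $h\in\Bbbk[x,z]$ has no nonconstant factor in $\Bbbk[z]$. Suppose $h$ has an irreducible factor $f$. If $f\in\Bbbk[x]$, then by (5) every $\varphi_i$ vanishes wherever $f$ does, which contradicts coprimality. So $f$ involves both $x$ and $z$. In particular, it divides neither $J(x)$ nor any nonzero polynomial in $z$.

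By (5), the $\mathbb C(z)$-span of the $r_i$ contains $\mathbf RU$. The vectors $r_i(z_0)$ therefore span at least two dimensions for all but finitely many $z_0$. Choose a zero $(x_0,z_0)$ of $f$ at which this holds, $J(x_0)\ne0$, $z_0\ne0$, and $\gamma$ is finite.

Set $z=z_0$ in (5) and differentiate in $x$ at $x_0$. The derivative of the left side has rank at least two. Since $g(x_0,z_0)=0$, the derivative of the right side takes values in the span of $(\mathbf Rx_0)(z_0)$. This is a contradiction. Hence $h$ is constant, and

$$\mathbf RU'=\gamma(z)\,\mathbf RU. \tag{6}$$

*Step 3: $\gamma$ is a monomial.* Let $I(U)\subseteq\Lambda$ be the ideal generated by the maximal minors of the matrices $(\mathbf C,x,x')$ with $x,x'\in U$. Define $I(U')$ in the same way. Both ideals are nonzero, because $\mathbf RU$ and $\mathbf RU'$ have rank at least two. The minors are bilinear in $(x,x')$ and depend only on $\mathbf Rx$ and $\mathbf Rx'$. So (6) gives

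$$I(U')=\gamma^2I(U).$$

Taking $x,x'$ to be nodes shows that each ideal contains a nonzero minor of $\mathbf C$, where the empty minor is $1$. The ring $\Lambda$ is a principal ideal domain, and by Lemma 1 the generators of both ideals have only simple nonzero roots. At any $z_0\ne0$, the order of $\gamma^2$ is thus even and lies in $\{-1,0,1\}$. So $\gamma$ has no zero or pole in $\mathbb C\setminus\{0\}$, which proves (4).

**Conclusion:** Equation (4) and the injectivity of $\mathbf R$ on $U$ give part 1. Since $\ker\mathbf R\subseteq\ker\mathbf M$, it also gives $\mathbf MU'=z^s\mathbf MU$. For hidden $v$, write $\mathbf Ru=z^s\mathbf Rx$ with $x\in U$. Then $x\in K$, so $x=c\mathbf B^v$ and $g_v=cz^s$. For observed $v$, take $c=1$ and $s=0$. This proves part 2.

Under (R2), the vector $z^{-s}u$ is supported on $N(v)$. Hence $z^{-s}u-c\mathbf B^v\in K_0\cap U=0$, which proves part 3. □

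#### 6.2.1 Sufficiency in Theorem 2

Assume (R1) and (R2) hold everywhere. No two columns of $\mathbf M$ are shift-proportional. For if $z^s\mathbf M^a\propto\mathbf M^b$ with $a\ne b$, then (R2) gives $(a,s)\in\mathrm{Ch}(b)$ and $(b,-s)\in\mathrm{Ch}(a)$. This would be an instantaneous cycle.

Let $\hat{\mathbf F}$ give $\mathbf X$ the same law, and let it have $\hat m$ hidden processes. By Theorem 1, $\hat{\mathbf M}=\mathbf M\mathbf E$, where each column of $\mathbf E$ has a single nonzero entry, which is a monomial, and no row of $\mathbf E$ is zero.

Put $u_a=\mathbf E\hat{\mathbf B}^a$, so that $\|u_a\|_0\le\|\hat{\mathbf B}^a\|_0$. By (2), $u_x\in\mathbf B^x+K$ for observed $x$, and $u_a\in K$ for hidden $a$. Since $\mathbf E\hat{\mathbf B}$ has rank $p$, the latter vectors span $K$.

Choose $m$ of them that form a basis, and expand them in the basis $\mathbf B^{\mathcal L}$. A nonzero term in the determinant of this expansion pairs each $l\in\mathcal L$ with a different $u_a$ whose coefficient on $\mathbf B^l$ is nonzero. Each unpaired hidden process has an outgoing edge, because its response is nonzero. Lemma 2 now gives

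$$\|\hat{\mathbf F}\|_0\ge\|\mathbf F\|_0+(\hat m-m),\qquad \hat m\ge m.$$

Suppose $\|\hat{\mathbf F}\|_0\le\|\mathbf F\|_0$. Then $\hat m=m$, and equality holds in every application of Lemma 2. By its third part, $\mathbf E\hat{\mathbf B}=\mathbf B\mathbf D$, where $\mathbf E$ and $\mathbf D$ are monomial matrices and $\mathbf D$ is the identity on $\mathcal X$.

It remains to show $\mathbf E=\mathbf D$. The terms in the permutation expansion of $\det\hat{\mathbf B}$ are those of $\det\mathbf B$ multiplied by $\det\mathbf D/\det\mathbf E$. This monomial is constant, since both determinants are nonzero at $z=0$. The diagonal term of $\det\hat{\mathbf B}$ is nonzero at $0$. By acyclicity, the diagonal term is the only term of $\det\mathbf B$ with that property. So $\mathbf E$ and $\mathbf D$ have the same underlying permutation. Finally, the diagonal entries of $\mathbf B$ and $\hat{\mathbf B}$ are polynomials with constant term $1$, so the monomials in $\mathbf E$ and $\mathbf D$ agree. □

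#### 6.2.2 Necessity in Theorem 2

We construct a competitor in three cases, which together cover every failure of (R1) or (R2).

**(R1) fails at some $v$:** Take a nonzero real $w\in K$ supported on $\mathrm{Ch}(v)$, and replace $\mathbf B^v$ by $\mathbf B^v+\lambda w$. For small $\lambda$ this is a model with the same graph and, by (2), the same $\mathbf M$. Only finitely many monomial matrices satisfy $\mathbf M\mathbf D=\mathbf M$, because the permutation determines the monomials. So only finitely many $\lambda$ give trivial variants.

**A hidden process $l$ has exactly one outgoing edge:** This edge leads to some $c\ne l$, since $\mathbf M^l\ne0$. Substitute the equation for $l$ into the equation for $c$, and delete $l$. The determinant and the remaining responses are unchanged. The new noise of $c$ is non-Gaussian by Cramér's theorem. We obtain a model with the same $\mathbf X$ and fewer edges.

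**Neither case applies, and (R2) fails at $v$:** Now $|N(l)|\ge3$ for every hidden $l$. By Lemma 2, every nonzero vector in $K\cap\Lambda^p$ has at least three nodes. So no two columns of $\mathbf M$ are shift-proportional.

Let $\tau(a)$ be the lowest power of $z$ in $\mathbf M^a$, which is the least total lag of a path from $a$ to $\mathcal X$. Pass to the trivial variant given by $\mathbf D=\mathrm{diag}(z^{-\tau(a)})$. An edge $a\to c$ of lag $k$ gets lag $k+\tau(c)-\tau(a)\ge0$, and total lags around cycles are preserved. The variant is therefore a generic model, and (R1) and (R2) are unaffected. We may thus assume $\mathbf M^a(0)\neq0$ for all $a$.

Let the node $y$ violate (R2). Its response is a combination of power series, so its time is nonnegative. There is a real $w\in K$ supported on $N(v)\cup\{y\}$ with a nonzero coefficient at $y$. It also has a nonzero coefficient somewhere in $N(v)$, because the response of $y$ is nonzero. Choose $\lambda\ne0$ so that $u=\mathbf B^v+\lambda w$ vanishes at that node. Then $u$ is polynomial, $\|u\|_0\le|N(v)|$, and $y$ is in its support.

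We can arrange that $g_v$ in (3) is a nonzero constant.

- If $v$ is observed, then $g_v=1$.
- If $v$ is hidden and $g_v=0$, repeat the construction with $u$ in place of $w$. The new vector has $g_v=1$.
- If $v$ is hidden and $g_v\ne0$, Lemma 2 gives $g_v=cz^s$ and, in the notation of its proof, $z^s\mathbf MU=\mathbf MU'\subseteq\mathbf MU$. Since $\mathbf MU$ is nonzero and finite-dimensional, $s=0$.

Let $\tilde{\mathbf B}$ be $\mathbf B$ with column $v$ replaced by $u$. Then $\det\tilde{\mathbf B}=g_v\det\mathbf B$ and $\mathbf M\tilde{\mathbf B}=(\mathbf I_n\ \mathbf 0)$. As $\tilde{\mathbf B}(0)$ is invertible, some constant monomial matrix $\mathbf P$ gives $\hat{\mathbf B}=\mathbf P\tilde{\mathbf B}$ a unit diagonal at $z=0$. With noise $\mathbf P\varepsilon$, this is a model with the same $\mathbf X$ and no more edges.

Suppose it were a trivial variant. Then $\tilde{\mathbf B}=\mathbf E\mathbf B\mathbf D$ for monomial matrices $\mathbf E,\mathbf D$, with $\mathbf D$ the identity on $\mathcal X$. Equation (2) gives $\mathbf M\mathbf E=\mathbf M$, and so $\mathbf E=\mathbf I$. Thus $u$ is a monomial times a column of $\mathbf B$, which forces $u=g_v\mathbf B^v$. This is impossible because $y\notin N(v)$. □

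### 6.3 Proof of Proposition 1

Multiplying all responses by $\det\mathbf B$ changes no linear relation. Those of $N(v)$ become polynomials of degree at most $pq$, and so does each nonzero column $(\det\mathbf B)\mathbf M^a$. A node $(a,s)$ can therefore violate (R2) only if $|s|\le pq$.

The conditions thus amount to $O(p^3(q+1))$ rank computations. The matrix entries are coefficients of the adjugate of $\mathbf B$, which are integer polynomials of degree less than $p$ in the edge weights. Their ranks are the same at all algebraically independent points. By the Schwartz–Zippel lemma [13], all these ranks are attained with high probability at random integer weights of polynomial bit length. At such weights, the adjugate and the ranks can be computed in polynomial time. □

### 6.4 Proofs of Theorem 3 and its associated lemmas

**Lemma 3.** *In a generic model, $K\cap\Lambda^p=\mathbf B^{\mathcal L}\Lambda^m$.*

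*Proof.* Suppose $\mathbf B^{\mathcal L}g\in\Lambda^p$ and $g$ has a pole at $z_0\ne0$. The leading coefficient of this pole is a vector $\xi\ne0$ with $\mathbf B^{\mathcal L}(z_0)\xi=0$. Let $S\subseteq\mathcal L$ be its support.

The polynomial $\det\mathbf B^S_S$ has constant term $1$ and vanishes at $z_0$. By Lemma 1 this root is simple, so the kernel of $\mathbf B^S_S(z_0)$ is a line. After scaling $\xi$, both $z_0$ and $\xi$ are algebraic over the coefficients of $\mathbf B^S_S$.

Since $S$ has a path to $\mathcal X$, some edge leads from $S$ to a process $c\notin S$. The equation $\mathbf B^S_c(z_0)\xi_S=0$ is then a nontrivial linear relation among the weights of the edges from $S$ to $c$. This contradicts algebraic independence. □

**Lemma 4.** *Let $\mathbf F$ be generic and persistent, and let $\mathbf T$ be the coefficient of $z^q$ in $\mathbf B^{\mathcal L}$.*

1. *$\mathbf T_{\mathcal L}$ is invertible.*
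2. *For each $l\in\mathcal L$ there is an $x\in\mathcal X$ such that the rows $(\mathcal L\setminus\{l\})\cup\{x\}$ of $\mathbf T$ form an invertible matrix.*
3. *Let $0\ne g\in\Lambda^m$ have lowest power $a$ and highest power $b$. Then the support of $\mathbf B^{\mathcal L}g$ contains a hidden node at time $a$ and at least two nodes at time $b+q$.*

*Proof.* By genericity, it suffices for parts 1 and 2 to find perfect matchings. For part 1, use the loops. For part 2, take a simple path from $l$ through hidden processes to an observed $x$. Match each hidden process on the path with its successor, and every other hidden process with itself.

For part 3, the coefficient of $z^a$ in the hidden rows is that of $g$, because $\mathbf B^{\mathcal L}_{\mathcal L}(0)=\mathbf I$. The coefficient of $z^{b+q}$ is $\mathbf T\xi$ for some $\xi\ne0$. It is nonzero in some hidden row $l$ by part 1, and in a row other than $l$ by part 2. □

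#### 6.4.1 Proof of Theorem 3

By Theorem 2, we may replace identifiability by (R1) and (R2).

**Part 1:** If $S$ is a bottleneck for $J$, then the responses of $J$ lie in the span of those of $S$. To see this, split each path at its first node in $S$.

Let $S$ be a minimum bottleneck for $\mathrm{Ch}(v)$. It does not contain $(v,0)$, which lies on no path from $\mathrm{Ch}(v)$. By (R1), the sets $S$ and $\mathrm{Ch}(v)$ have the same size and their responses have the same span. By (R2), $S=\mathrm{Ch}(v)$.

Next suppose a hidden node $y\ne(v,0)$ has all of its children in $N(v)$. Its response is a combination of theirs, so (R2) gives $y\in\mathrm{Ch}(v)$. By acyclicity its children lie in $\mathrm{Ch}(v)\setminus\{y\}$, contradicting (R1).

**Part 2:** Faithfulness and the bottleneck condition give (R1). Suppose $y$ violates (R2) at $v$.

If $v$ is hidden, faithfulness gives a bottleneck of size $|\mathrm{Ch}(v)|$ for $\mathrm{Ch}(v)\cup\{y\}$, and this bottleneck must be $\mathrm{Ch}(v)$. If $v$ is observed, it gives one of size at most $|\mathrm{Ch}(v)|+1$ for $N(v)\cup\{y\}$. That bottleneck contains $(v,0)$, and its other nodes form a bottleneck for $\mathrm{Ch}(v)$, so it equals $N(v)$. In both cases $N(v)$ is a bottleneck for $y$.

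Consider the nodes reachable from $y$ without meeting $N(v)$, including $y$ itself. They are hidden. None has time greater than $q$, since it could then reach an observed node while avoiding $N(v)$. So there are finitely many of them. One that is last in a topological order has all its children in $N(v)$, which violates strong non-redundancy.

**Part 3:** Necessity follows from part 1. For sufficiency, Lemmas 3 and 4 show that every nonzero vector of $K\cap\Lambda^p$ contains a hidden node and another node at least $q$ steps later. The hidden nodes of $\mathrm{Ch}(v)$ have time at least $1$, and all of its nodes have time at most $q$. Hence (R1) holds.

Suppose $y$ violates (R2) at $v$. Take $w=\mathbf B^{\mathcal L}g$, with $g\in\Lambda^m$, supported on $N(v)\cup\{y\}$ and nonzero at $y$. Let $J$ be the support of $g$, a set of hidden nodes. One of the two late nodes in Lemma 4 belongs to $N(v)$, so all nodes of $J$ have time at most $0$. If $v$ is hidden, subtract a multiple of $\mathbf B^v$ from $w$ so that $(v,0)\notin J$. Then $J$ is nonempty and disjoint from $N(v)$.

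Write $f_{cj}$ for the weight of the edge from node $j$ to node $c$, and put $g_c=0$ for $c\notin J$. For every node $c$,

$$w_c=g_c-\sum_{j\in J,\ j\to c}f_{cj}\,g_j. \tag{7}$$

The left side vanishes on $J\setminus\{y\}$. So $y$ belongs to $J$ and is its only node without a parent in $J$. Scale so that $g_y=1$. By induction on time, each $g_j$ with $j\in J$ is a nonzero polynomial in the edge weights with positive coefficients.

Let $j$ be a latest node of $J$, and let $c$ be any child of $j$. Then $c\notin J$, and (7) and genericity give $w_c\ne0$. Hence $c\in N(v)$. So $j$ violates strong non-redundancy. □

#### 6.4.2 Proof of Corollary 1

Suppose all children of a hidden node $(l,t)$ lie in $N(v)$. We cannot have $t>0$, because $(l,t+q)$ is a child. We cannot have $t<0$, because $(l,t)$ then has two children at time $t+1\le0$, whereas $N(v)$ has only one node at a nonpositive time. For $t=0$, the inclusion says $\mathrm{Ch}_H(l)\subseteq\mathrm{Ch}_H(v)$. Now apply part 3 of Theorem 3. □

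### 6.5 Proof of Theorem 4

By Lemmas 3 and 4, nonzero vectors of $K\cap\Lambda^p$ have at least three nodes. So no two columns of $\mathbf M$ are shift-proportional. By Theorem 1, the competitor has exactly $p$ processes, and $\hat{\mathbf M}=\mathbf M\mathbf E$ for a monomial matrix $\mathbf E$. By Lemma 3,

$$\mathbf E\hat{\mathbf B}^{\mathcal L}=\mathbf B^{\mathcal L}\mathbf G,\qquad \mathbf G\in\Lambda^{m\times m},\quad\det\mathbf G\ne0. \tag{8}$$

**The time shifts:** By Lemma 4, $\det\mathbf B^{\mathcal L}_{\mathcal L}$ has constant term $1$ and degree $mq$. Take the minor on rows $\mathcal L$ in (8). The corresponding minor of $\hat{\mathbf B}^{\mathcal L}$ is a polynomial of degree at most $mq$, and is a nonzero multiple of $\det\mathbf B^{\mathcal L}_{\mathcal L}$ in $\Lambda$. It must therefore have degree $mq$ and a nonzero constant term. Since $\hat{\mathbf B}(0)=\mathbf I$, its rows are the hidden ones.

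Thus $\mathbf E$ matches hidden processes with hidden processes. As $\mathbf M^{\mathcal X}(0)=\hat{\mathbf M}^{\mathcal X}(0)=\mathbf I$, it is the identity on $\mathcal X$. After relabeling and rescaling, $\mathbf E=\mathrm{diag}(z^{-\delta_v})$ with $\delta_x=0$ for observed $x$.

Given $l\in\mathcal L$, take $x$ from part 2 of Lemma 4. Divide the minor on rows $(\mathcal L\setminus\{l\})\cup\{x\}$ by the minor on rows $\mathcal L$. This ratio has degree $0$ for $\mathbf B^{\mathcal L}$ and degree at most $0$ for $\hat{\mathbf B}^{\mathcal L}$. By (8), the second ratio is $z^{-\delta_l}$ times the first. Hence $\delta_l\ge0$.

**The shifts determine the competitor:** Let $W\subset\Lambda^m$ be spanned by the hidden nodes $(l,t)$ with $1-\delta_l\le t\le q-\delta_l$. Consider the natural map

$$W\longrightarrow\Lambda^m/\mathbf B^{\mathcal L}_{\mathcal L}\Lambda^m \tag{9}$$

as the edge weights vary, with $\delta$ fixed. Whenever $\mathbf T_{\mathcal L}$ is invertible, the nodes $(l,t)$ with $0\le t<q$ form a basis of the quotient. So (9) is given by an $mq\times mq$ matrix of rational functions of the weights, regular wherever $\mathbf T_{\mathcal L}$ is invertible.

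The map is injective when $\mathbf B^{\mathcal L}_{\mathcal L}$ is triangular with diagonal entries of degree $q$. Indeed, no nonzero multiple of such an entry fits in $q$ consecutive powers, and one can argue row by row. Hence (9) is bijective at these triangular points, and therefore at the generic point $\mathbf F$.

Put $u_v=\mathbf E\hat{\mathbf B}^v$. By (2) and Lemma 3, it satisfies the following.

- If $v$ is hidden, then $u_v\in\mathbf B^{\mathcal L}\Lambda^m$, and its hidden part lies in $z^{-\delta_v}e_v+W$.
- If $v$ is observed, then $u_v\in\mathbf B^v+\mathbf B^{\mathcal L}\Lambda^m$, and its hidden part lies in $W$.

Wherever (9) is bijective, these requirements determine first the hidden part and then, by division by $\mathbf B^{\mathcal L}_{\mathcal L}$, all of $u_v$. Its coefficients are rational functions of the weights, regular at the triangular points above. If $\delta=0$, uniqueness gives $\hat{\mathbf B}=\mathbf B$.

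**No edge is lost:** Fix an edge $v\to c$ of $H$ with $c\ne v$. Evaluate these rational functions after setting all off-diagonal entries of $\mathbf B$ except $\mathbf B^v_c$ to zero.

If $c$ is observed, entry $c$ of $u_v$ becomes $z^{-\delta_v}\mathbf B^v_c$, which has $q$ nonzero coefficients. If $c$ is hidden, it becomes the remainder of $z^{-\delta_v}\mathbf B^v_c$ modulo $\mathbf B^c_c$, taken in the powers $1-\delta_c,\dots,q-\delta_c$. Any $q$ consecutive powers form a basis modulo $\mathbf B^c_c$. So this remainder is an invertible linear function of the $q$ weights of the edge, and none of its $q$ coefficients vanishes identically.

In either case, $\hat{\mathbf B}^v_c$ has $q$ nonzero coefficients at the generic point, so the edge is present at all lags. For loops, set all off-diagonal entries to zero. Then $u_v=z^{-\delta_v}\mathbf B^v$, and the same argument applies.

**A nonzero shift adds an edge:** Suppose $\delta_l>0$, and let $\tau(l)$ be the distance from $l$ to $\mathcal X$ in $H$. The response $\hat{\mathbf M}^l=z^{-\delta_l}\mathbf M^l$ starts at time $\tau(l)-\delta_l$. So the competitor has a path from $l$ to $\mathcal X$ of total lag less than $\tau(l)$, and this path uses an edge absent from $\mathbf F$.

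The competitor has no instantaneous edges, so $\tau(l)-\delta_l\ge1$. If every hidden process has an observed child, this forces $\delta=0$. □
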